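# When Second Moments Are Enough: One Overlap Count for Shared and Distinct Rank References

Claude

*Autonomous unpublished manuscript*

**Abstract.** A product of two sample ranks is biased when both ranks use the same reference observations. Ni, Medda and Okhrati determined how this bias affects a studentized test of residual rank covariance, and showed that distinct references restore its null limit. We give a simpler proof of their theorem at full strength. A single count of overlapping index triples linearizes the shared and distinct scores together. The resulting second-moment bound controls the remainder in both the mean and the variance estimate. The proof uses no symmetrization, higher-order Hoeffding decomposition or fourth-moment bound. Beyond elementary probability, it needs only the law of large numbers and the central limit theorem for i.i.d. variables. It also covers estimated conditional means and square-integrable kernels.

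## I. Introduction

Suppose a product's forecast and its sales are ranked against the same peers. Each peer then moves both ranks, which adds a bias of order $1/N$ in a group of size $N$. Averaging $M$ groups leaves this bias unchanged while the standard error falls to order $(MN)^{-1/2}$.

Theorem 1 of Ni, Medda and Okhrati [1] gives the resulting limits, with and without a correction for reuse. Its proof rests on three estimates for dependent sums: a U-statistic decomposition, a variance bound for the correction and a fourth-moment bound for the group scores. How many of these are needed?

*a) One count for both designs:* Both scores average the same kernel over index triples. We subtract the kernel's three one-variable conditional means and recenter. Two of the remaining terms are then orthogonal unless they share two indices or both repeat a reference. Each exception has frequency $O(N^{-2})$.

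*b) From the count to the test:* For i.i.d. centered remainders, the scaled squared mean and the sample variance have the same expectation. One bound therefore removes the remainder from both the numerator and the denominator of the test. What is left concerns $MN$ i.i.d. scalars.

Section III states the results. The Appendix proves them without using any result of [1].

## II. Related Work

The scores, Theorem 1 and Corollary 1 are due to [1], which contains the only earlier proof we know. Linear projection and variance calculation by index overlap go back to Hoeffding [2]. Grams and Serfling bound moments of the projection remainder and also treat von Mises statistics [3]. Writing that remainder as the average of a recentered kernel is textbook material [4, Ch. 5]. Blom counts overlaps in incomplete designs [5].

For distinct indices, Lemma 1 is thus classical, and sharper constants are known for symmetric kernels [6], [7]. We run the count on ordered triples and allow a repeated reference, so that it covers both scores.

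Lin and Xi study block averages of U-statistics [8]. Chen and Peng treat symmetric statistics with an assumed expansion and identify when block bias matters [9]. Perturbing a sample standard deviation and splitting a quadratic form at its diagonal are standard devices. Our contribution is to combine these ideas so that one elementary estimate replaces the three in [1].

## III. Methodology

### A. Target and scores

The data are $MN$ i.i.d. copies of $O=(V,W,Z)$, arranged in $M\ge2$ groups of size $N\ge3$. Here $V$ and $W$ are real, and ties are allowed. Put $k=N-1$ and

$$a(v,v')=\mathbf 1\{v'<v\}+\tfrac12\mathbf 1\{v'=v\}.$$

Define $F_V(v)=\mathbb E\,a(v,V)$, $m_V(Z)=\mathbb E[F_V(V)\mid Z]$ and $r_V=F_V(V)-m_V(Z)$, and likewise for $W$. The target is $\vartheta=\mathbb E[r_Vr_W]$.

Within a group, let $a_{ij}=a(V_i,V_j)$ and $b_{ij}=a(W_i,W_j)$. Their averages over $j\ne i$ are $U_{V,i}$ and $U_{W,i}$. For functions $f,g$ with values in $[0,1]$, the shared and distinct scores of row $i$ are

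$$
\begin{aligned}
C_i&=(U_{V,i}-f(Z_i))(U_{W,i}-g(Z_i)),\\
D_i&=C_i+\frac{U_{V,i}U_{W,i}-k^{-1}\sum_{j\ne i}a_{ij}b_{ij}}{k-1}.
\end{aligned}\tag{1}
$$

With primes denoting an independent copy, set

$$
\begin{aligned}
\Gamma&=\mathbb E[a_{12}b_{12}-F_V(V_1)F_W(W_1)],\\
h_V(v)&=\mathbb E[(a(V',v)-m_V(Z'))\,r_W'],\\
h_W(w)&=\mathbb E[r_V'\,(a(W',w)-m_W(Z'))],\\
\psi(O)&=r_Vr_W+h_V(V)+h_W(W)-3\vartheta,\qquad \sigma_\psi^2=\mathbb E\psi^2.
\end{aligned}
$$

For any group quantities $X^{(1)},\dots,X^{(M)}$, write $\bar X$ for their mean and $\widehat v_X=(M-1)^{-1}\sum_s(X^{(s)}-\bar X)^2$. For $A\in\{C,D\}$, let $A^{(s)}$ be the average row score in group $s$. The test statistic is $T_A=\sqrt M\,\bar A/\sqrt{\widehat v_A}$, with $T_A=0$ if $\widehat v_A=0$. The one-sided test rejects when $T_A$ exceeds a fixed critical value.

### B. Rank references and learning error

**Theorem 1** (Covariance boundary and reference reuse [1]). *Fix the law of $O$, take $f=m_V$ and $g=m_W$, and assume $\sigma_\psi^2>0$. Put $\mu_D=\vartheta$ and $\mu_C=\vartheta+\Gamma/(N-1)$. Let $M,N\to\infty$ at any relative rate.*

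1. *For $A=C$ and $A=D$,*
$$\sqrt{MN}(\bar A-\mu_A)\Rightarrow\mathcal N(0,\sigma_\psi^2),\qquad N\widehat v_A\to_p\sigma_\psi^2.$$
2. *Suppose $\vartheta=0$. Then $T_D\Rightarrow\mathcal N(0,1)$. If $M/N\to\lambda<\infty$, then $T_C\Rightarrow\mathcal N(\Gamma\sqrt\lambda/\sigma_\psi,1)$. If $\Gamma>0$ and $M/N\to\infty$, the test based on $T_C$ rejects with probability tending to one.*
3. *The rejection probability of the test based on $T_D$ tends to zero if $\vartheta<0$ and to one if $\vartheta>0$.*
4. *If $V\perp W\mid Z$, then $h_V=h_W=0$ and $\sigma_\psi^2=\mathbb E[r_V^2r_W^2]$.*

**Corollary 1** (Estimated conditional means [1]). *Let $f,g$ take values in $[0,1]$ and be determined by training data $H$ independent of all groups. Let $\varepsilon_f^2=\mathbb E[(f-m_V)^2(Z)\mid H]$, and define $\varepsilon_g$ likewise. If $\varepsilon_f+\varepsilon_g\to_p0$ and $\sqrt{MN}\,\varepsilon_f\varepsilon_g\to_p0$, then parts 1–3 still hold.*

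### C. One kernel for both designs

For a focal observation $o$ and references $o',o''$, define

$$K(o,o',o'')=(a(v,v')-f(z))\,(a(w,w'')-g(z)).$$

The two designs are the index sets

$$
\mathcal I_C=\{(i,j,l)\in\{1,\dots,N\}^3:j\ne i,\ l\ne i\},\qquad
\mathcal I_D=\{(i,j,l)\in\mathcal I_C:j\ne l\}.
$$

For a kernel $G$ and a triple $t=(i,j,l)$, write $G_t=G_{ijl}=G(O_i,O_j,O_l)$. Let $\langle G\rangle_A$ be the average of $G_t$ over $t\in\mathcal I_A$.

The group score equals $\langle K\rangle_A$ in both designs. To check this, fix $i$ and put $x_j=a_{ij}-f(Z_i)$ and $y_j=b_{ij}-g(Z_i)$ for $j\ne i$. Empirical covariance is unchanged by shifts, so (1) reads

$$
C_i=\frac1{k^2}\sum_{j,l}x_jy_l,\qquad
D_i=\frac{k^2C_i-\sum_jx_jy_j}{k(k-1)}=\frac1{k(k-1)}\sum_{j\ne l}x_jy_l.
$$

**Lemma 1** (Overlap count). *Suppose $\mathbb E[G_{123}\mid O_r]=0$ for $r=1,2,3$, and $\mathbb EG_{123}^2$ and $\mathbb EG_{122}^2$ are at most $B^2$. Then, for $A=C$ and $A=D$,*

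$$\mathbb E\langle G\rangle_A^2\le 19B^2/k^2.$$

The kernel need not be symmetric, and the repeated-reference term $G_{122}$ need not be centered. This is why the shared score requires no separate estimate.

### D. Beyond bounded comparisons

**Corollary 2** (Square-integrable kernels). *Let $K$ be any fixed kernel with $\mathbb EK_{123}^2+\mathbb EK_{122}^2<\infty$, and use $\langle K\rangle_A$ as the group score. Define $\vartheta=\mathbb EK_{123}$, $\Gamma=\mathbb EK_{122}-\vartheta$ and*

$$\psi(o)=\sum_{r=1}^3\mathbb E[K_{123}\mid O_r=o]-3\vartheta.$$

*If $\sigma_\psi^2=\mathbb E\psi^2>0$, then parts 1–3 of Theorem 1 hold.*

## IV. Results and Analysis

### A. Which steps disappear?

Both proofs approximate the score by an average of $\psi$. Table I lists what each needs in order to establish and use this approximation.

**Table I.** Steps and required estimates.

| Step | Proof in [1] | Present proof |
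|---|---|---|
| Linearize $D$ | Symmetrized kernel and a cited U-statistic decomposition | Lemma 1, proved directly |
| Linearize $C$ | Further variance bound for shared-pair minus distinct-triple averages | No further estimate |
| Estimate the variance | Fourth moments of the scores, by disjoint-triple symmetrization | Triangle inequality, then second moments of i.i.d. scalars |

Corollary 2 shows that no fourth-moment bound is implicit in the argument. Take $K=(v-v')(w-w'')$, with $V,W$ independent and of finite positive variance, and $\mathbb EV^4=\infty$. The distinct group score is then the sample covariance. Its fourth moment is infinite, yet the proof applies.

### B. A closed-form check

In the null experiment of [1], $Z$ is a fair Bernoulli variable and $V,W$ are conditionally independent Bernoulli$(0.2+0.6Z)$ variables. Here $a(v,v')=(1+v-v')/2$, so $\Gamma=0.0225$ and $\sigma_\psi=0.04$.

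At $M=400$ and $N=64$, the drift $\sqrt{MN}\mu_C/\sigma_\psi$ is $10/7$. The normal approximation at level $0.05$ gives rejection probabilities of about $0.41$ for shared references and $0.05$ for distinct references. The counts reported in [1], with means fitted on 8,192 rows, are 402 and 41 out of 1,000. This comparison plays no part in the proof.

## V. Conclusion

One overlap count gives the linear approximation for shared and distinct references. Independence across groups carries it to both the mean and the variance estimate. The two designs differ asymptotically only through the mean shift $\Gamma/(N-1)$.

*a) Limitations:* The simplification uses classical ideas, and its constants are not optimized. As in [1], the theorem requires a fixed law, i.i.d. peers and $\sigma_\psi^2>0$. The trajectory, finite-sample and temporal-feedback propositions of [1] are separate results and are not treated here.

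## Appendix: Proofs

**Proof of Lemma 1.** The quantity $\mathbb E\langle G\rangle_A^2$ is the average of $\mathbb E[G_tG_u]$ over independent uniform triples $t,u\in\mathcal I_A$. Each term is at most $B^2$ by Cauchy–Schwarz.

Suppose one triple, say $t$, has three distinct entries, and at most one of them occurs in $u$. By independence and the hypothesis, $G_t$ has conditional mean zero given the observations indexed by $u$. Hence $\mathbb E[G_tG_u]=0$. Two cases remain.

- Both triples repeat a reference. This has probability at most $1/k^2$.
- The triples share two different indices. A triple contains at most three unordered pairs of different indices, and $\mathcal I_A$ is invariant under relabeling. So $t$ contains a given pair with probability at most $3/\binom N2$. Summing over the pairs in $u$ gives probability at most $9/\binom N2\le18/k^2$.

The two probabilities add to at most $19/k^2$. ∎

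**Proof of Theorem 1.**

*Linearization.* Let $\kappa_r(o)=\mathbb E[K_{123}\mid O_r=o]$. Integrating out the other two observations gives

$$\kappa_1=r_Vr_W,\qquad \kappa_2=h_V(V),\qquad \kappa_3=h_W(W).$$

Each has mean $\mathbb EK_{123}=\vartheta$. Since $|K|\le1$, the kernel

$$G(o,o',o'')=K(o,o',o'')-\kappa_1(o)-\kappa_2(o')-\kappa_3(o'')+2\vartheta$$

satisfies Lemma 1 with $B=6$. Every index fills each position of $\mathcal I_A$ equally often, so

$$\langle K\rangle_A=\vartheta+\frac1N\sum_i\psi(O_i)+\langle G\rangle_A.$$

Also $\mathbb EK_{122}-\mathbb EK_{123}=\mathbb E\operatorname{Cov}(a_{12},b_{12}\mid O_1)=\Gamma$. Repeated references make up a fraction $1/k$ of $\mathcal I_C$ and none of $\mathcal I_D$. Thus $\mathbb E\langle K\rangle_A=\mu_A$.

Write $\psi_{si}$ for $\psi$ at observation $i$ of group $s$, and put $L^{(s)}=N^{-1}\sum_i\psi_{si}$. Let $\Delta^{(s)}$ be $\langle G\rangle_A-\mathbb E\langle G\rangle_A$ in that group. Then

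$$A^{(s)}=\mu_A+L^{(s)}+\Delta^{(s)}.\tag{2}$$

The $\Delta^{(s)}$ are i.i.d. and centered, so Lemma 1 gives

$$\mathbb E[MN\bar\Delta^2]=\mathbb E[N\widehat v_\Delta]=N\,\mathbb E(\Delta^{(1)})^2\le\frac{684N}{k^2}\to0.\tag{3}$$

*Mean and variance.* The variable $\sqrt{MN}\,\bar L$ is a normalized sum of $MN$ i.i.d. centered copies of $\psi$. The central limit theorem, (2) and (3) give $\sqrt{MN}(\bar A-\mu_A)\Rightarrow\mathcal N(0,\sigma_\psi^2)$.

The sample standard deviation is a seminorm that vanishes on constants. By (2) and (3),

$$\Bigl|\sqrt{N\widehat v_A}-\sqrt{N\widehat v_L}\Bigr|\le\sqrt{N\widehat v_\Delta}\to_p0.$$

Expanding the squares in $\widehat v_L$ gives

$$
\frac{M-1}{M}\,N\widehat v_L
=\frac1{MN}\sum_{s,i}\psi_{si}^2
+\frac2{MN}\sum_s\sum_{i<j}\psi_{si}\psi_{sj}
-N\bar L^2.
$$

The first term tends in probability to $\sigma_\psi^2$ by the law of large numbers. The $M\binom N2$ products in the second term are centered and pairwise uncorrelated, each with variance $\sigma_\psi^4$. That term therefore has second moment at most $2\sigma_\psi^4/M$. Finally, $\mathbb E[N\bar L^2]=\sigma_\psi^2/M$. Hence $N\widehat v_L\to_p\sigma_\psi^2$, which completes part 1.

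*Tests.* Put $d_A=\sqrt{MN}\mu_A/\sigma_\psi$. With probability tending to one, $\widehat v_A>0$ and

$$T_A=\frac{\sigma_\psi}{\sqrt{N\widehat v_A}}\left\{\frac{\sqrt{MN}(\bar A-\mu_A)}{\sigma_\psi}+d_A\right\}.$$

By part 1 and Slutsky's lemma, $T_A\Rightarrow\mathcal N(d,1)$ if $d_A\to d\in\mathbb R$, and $T_A\to_p\pm\infty$ if $d_A\to\pm\infty$. When $\vartheta=0$,

$$d_D=0,\qquad d_C=\frac{\Gamma}{\sigma_\psi}\,\frac N{N-1}\sqrt{\frac MN},$$

which gives part 2. When $\vartheta\ne0$, $d_D$ diverges with the sign of $\vartheta$, which gives part 3.

*Conditional independence.* If $V\perp W\mid Z$, then $\mathbb E[r_W\mid V,Z]=0$ and $\mathbb E[r_V\mid W,Z]=0$. Hence $h_V=h_W=0$ and $\vartheta=0$. So $\psi=r_Vr_W$, which gives part 4. ∎

**Proof of Corollary 1.** Condition on $H$ and apply the linearization to the fitted kernel $K^H$, which is also bounded by one. The residuals $r_V,r_W$ are orthogonal to functions of $Z$, so

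$$\mathbb E[K^H_{123}\mid H]=\vartheta+b_H,\qquad b_H=\mathbb E[(m_V-f)(m_W-g)\mid H].$$

A repeated reference still adds $\Gamma$, because $f(Z_1)$ and $g(Z_1)$ do not affect a covariance given $O_1$.

Let $\psi^H$ be the sum of the three centered one-variable conditional means of $K^H$, and let $K$ be the kernel with exact means. Pointwise, $|K^H-K|\le|f-m_V|(z)+|g-m_W|(z)$. Conditional expectation and centering contract $L^2$, so $\|\psi^H-\psi\|_2\le3(\varepsilon_f+\varepsilon_g)$ given $H$.

Absorb the group average of $\psi^H-\psi$ into $\Delta^{(s)}$. Then (2) holds with the same $L^{(s)}$ and with $\mu_A+b_H$ in place of $\mu_A$. The new remainders are i.i.d. and centered given $H$, so the equalities in (3) persist. Moreover,

$$N\,\mathbb E(\Delta^{(1)})^2\le\frac{1368N}{k^2}+18\,\mathbb E(\varepsilon_f+\varepsilon_g)^2\to0$$

by bounded convergence. Cauchy–Schwarz gives $\sqrt{MN}\,|b_H|\le\sqrt{MN}\,\varepsilon_f\varepsilon_g\to_p0$, and the common shift $b_H$ does not affect $\widehat v_A$. The arguments for the mean, the variance and the tests now apply as written. ∎

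**Proof of Corollary 2.** Rescale $K$ so that $K_{123}$ and $K_{122}$ have $L^2$ norm at most one. Then $|\vartheta|\le1$ and $\|\kappa_r\|_2\le1$, so $G$ again satisfies Lemma 1 with $B=6$. The identities for $\vartheta$, $\Gamma$ and $\psi$ used in the linearization now hold by definition, so (2) and (3) follow. The rest of the proof of parts 1–3 uses only $0<\mathbb E\psi^2<\infty$. ∎

## References

[1] P. Ni, F. Medda and R. Okhrati, "When a high score is an illusion: Certifying genuine versus repackaged forecasting skill," arXiv:2609.19223, 2026.

[2] W. Hoeffding, "A class of statistics with asymptotically normal distribution," *The Annals of Mathematical Statistics*, vol. 19, no. 3, pp. 293–325, 1948.

[3] W. F. Grams and R. J. Serfling, "Convergence rates for U-statistics and related statistics," *The Annals of Statistics*, vol. 1, no. 1, pp. 153–160, 1973.

[4] R. J. Serfling, *Approximation Theorems of Mathematical Statistics*. Wiley, 1980.

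[5] G. Blom, "Some properties of incomplete U-statistics," *Biometrika*, vol. 63, no. 3, pp. 573–580, 1976.

[6] W. Peng, T. Coleman and L. Mentch, "Rates of convergence for random forests via generalized U-statistics," *Electronic Journal of Statistics*, vol. 16, pp. 232–292, 2022.

[7] K. Nikoo, L. Zhang and D. Leung, "Sharp upper and lower bounds on the variance of U-statistics," arXiv:2611.01690, 2026.

[8] N. Lin and R. Xi, "Fast surrogates of U-statistics," *Computational Statistics & Data Analysis*, vol. 54, no. 1, pp. 16–24, 2010.

[9] S. X. Chen and L. Peng, "Distributed statistical inference for massive data," *The Annals of Statistics*, vol. 49, no. 5, pp. 2851–2869, 2021; arXiv:1805.11214.
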